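# LOCAL IDEALNESS AND THE DEPTH OF BRANCH-AND-BOUND FOR SEPARABLE NONLINEAR PROGRAMS

Claude

*Autonomous unpublished manuscript*

## Abstract

We study branch-and-bound with general split disjunctions for minimizing a sum of $n$ piecewise linear functions subject to $m$ separable linking constraints, every function being scaled to vary by at most one. For the locally ideal incremental model, optimality up to a tolerance $\varepsilon$ in the objective and the constraints is always proved by a tree of depth $O(m^2\log^2(2n/\varepsilon))$. If the partitions are fine enough, in a sense that depends only on $m$ and $\varepsilon$, a depth polynomial in $m$ and $\log(2/\varepsilon)$ suffices, *whatever the number of terms and pieces*. The convex combination model has the same root bound, but can need exponentially many leaves in $n$ to close a constant gap with one linking constraint. So can every formulation whose integer vectors select whole pieces and which does not imply the incremental model after an affine substitution. The upper bounds concern the existence of trees, and the lower bounds concern branching without cutting planes.

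## Introduction

A separable nonlinear program is commonly solved by interpolating each term, modeling each interpolant with zero-one variables, and applying branch-and-bound. Padberg (1998) compared the two classical ways of doing this. He proved that the incremental model (Model I) is *locally ideal*: for a single term, all extreme points of its linear programming (LP) relaxation are integer in the zero-one variables. The convex combination model (Model II) is not, and he recommended abandoning it.

His analysis leaves open what local idealness does for the overall problem, in which the terms are linked. The root bound gives no answer, since it is the same for both models; see Croxton, Gendron and Magnanti (2003) and Keha, de Farias and Nemhauser (2004). Later work compares the branching behavior of formulations on a single term and by experiment; see Vielma and Nemhauser (2011) and Huchette and Vielma (2023). For binarizations of integer variables, Dash, Günlük and Hildebrand (2018) show that the unimodular ones have the strongest split closures.

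For the overall problem, the Shapley–Folkman lemma bounds the error at the root in terms of the number $m$ of linking constraints, independently of the number $n$ of terms; see Aubin and Ekeland (1976). Dey and Xu (2026) give smoothness conditions under which this error vanishes as $n$ grows. In general it does not vanish, and removing it by branching on single variables can take exponentially many nodes, as in Jeroslow (1974). Small trees are known for random data (Dey, Dubey and Molinaro 2021). For integer data one can aggregate equal columns, see Paat, Schlöter and Weismantel (2019), and then apply the method of Lenstra (1983). The resulting bound is exponential in the number of distinct columns, and rounding real data to few distinct columns causes an error proportional to $n$.

We show that for Model I general branching reduces the Shapley–Folkman error to any $\varepsilon$ within polylogarithmic depth (Theorem 1). Our main result is that on fine partitions the depth, like the Shapley–Folkman estimate itself, does not depend on $n$ at all (Theorem 2). We know of no earlier bound of this kind for separable nonconvex problems. Both theorems fail for Model II (Theorem 3). Indeed, within a natural class of formulations, Model I is the only one that always has subexponential trees (Theorem 4 and its corollary).

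The problem that we consider is

$$v=\min\Big\{\sum_{j=1}^n f_j(x_j):\ \sum_{j=1}^n g_j(x_j)\in K\Big\}.\tag{1}$$

Here $K\subseteq\mathbb R^m$ is a polyhedron, $m\ge1$, and $x_j$ ranges over an interval that is partitioned into $k_j$ *pieces*. The real function $f_j$ and the $\mathbb R^m$-valued function $g_j$ are continuous and affine on each piece. We put $d=m+1$.

We call (1) *normalized* if every component of every $(f_j,g_j)$ varies by at most 1 over its interval. This is a choice of units. The *mesh* is the largest variation of a component over a single piece. It can be made arbitrarily small by adding breakpoints. For $0<\varepsilon\le1$, let $v(\varepsilon)$ be the value of (1) with $K$ replaced by $K+[-\varepsilon,\varepsilon]^m$. Infeasible problems have value $+\infty$.

A *tree* for a mixed-integer model branches at each inner node on a *split*, $\pi z\le\pi_0$ or $\pi z\ge\pi_0+1$, where $z$ is the vector of all integer variables and $(\pi,\pi_0)$ is integer. Its *bound* is the least LP value at a leaf. A bound of at least $v(\varepsilon)-\varepsilon$ proves that no feasible solution improves on the best $\varepsilon$-feasible one by more than $\varepsilon$.

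## 1. The incremental model

Consider one term, with breakpoints $a_0<\dots<a_k$ and pieces $[a_{\ell-1},a_\ell]$ for $1\le\ell\le k$. All our models use weights $\xi_0,\dots,\xi_k\ge0$ of sum one, and replace $f(x)$ and $g(x)$ by $\sum_i\xi_if(a_i)$ and $\sum_i\xi_ig(a_i)$. Model I adds zero-one variables $z_\ell$ with

$$\sum_{i>\ell}\xi_i\ \le\ z_\ell\ \le\ \sum_{i\ge\ell}\xi_i\qquad\text{for }1\le\ell\le k-1.\tag{2}$$

With $y_\ell=\sum_{i\ge\ell}\xi_i$ this is the chain $1\ge y_1\ge z_1\ge y_2\ge\dots\ge z_{k-1}\ge y_k\ge0$, which is (24) in Padberg (1998).

Put $z_0=1$, $z_k=0$ and $\eta_\ell=z_{\ell-1}-z_\ell$. This integrality preserving substitution gives Padberg's Model III. The chain says that the weight $\eta_\ell$ of piece $\ell$ is divided arbitrarily into nonnegative weights $z_{\ell-1}-y_\ell$ and $y_\ell-z_\ell$ on its two ends.

We return to all $n$ terms. Let $\Omega_j$ be the set of pieces of term $j$, and let the segment $S(\omega)\subset\mathbb R^d$ be the image of $\omega\in\Omega_j$ under $(f_j,g_j)$. Write $p$ for the vector of all piece weights, so that $p$ is a probability distribution on each $\Omega_j$. A *selection* $\sigma$ chooses one piece $\sigma_j$ for each term; we identify it with the corresponding integer $p$. For given $p$, the values of $\sum_j(f_j,g_j)$ permitted by the relaxed constraints (2) form exactly the set

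$$Z(p)=\sum_\omega p(\omega)S(\omega).$$

This is the form in which we use local idealness.

Let $B=\{t\in\mathbb R:t\le v(\varepsilon)-\varepsilon\}\times K$. By the definition of $v(\varepsilon)$,

$$|b-b'|_\infty\ge\varepsilon\quad\text{for every selection }\sigma,\ b\in Z(\sigma)\text{ and }b'\in B.\tag{3}$$

Let $P_0$ be the polytope $\{p:Z(p)\cap B\ne\emptyset\}$. We identify a node of a tree with the set of $p\in P_0$ satisfying its branching constraints. If all leaves are empty, the tree has bound at least $v(\varepsilon)-\varepsilon$.

Suppose that an integer linear form in $p$ ranges over an interval of length $w$ on a node. Binary search with splits, of depth $O(\log(w+2))$, leads to nodes on each of which the form equals one integer, or which are empty. We call this *fixing* the form.

**Theorem 1.** *If (1) is normalized, then Model I has a tree of depth $O(d^2\log^2(2n/\varepsilon))$ with bound at least $v(\varepsilon)-\varepsilon$. The implied constant is absolute.*

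*Proof.* Given points $b(\omega)\in S(\omega)$ and a set $J$ of terms, write

$$b_J(p)=\sum_{j\in J}\sum_{\omega\in\Omega_j}p(\omega)b(\omega),$$

and omit $J$ if it contains all terms. For $0<\rho\le1$, round the coordinates of the $b(\omega)$ to multiples of $\rho/n$ and fix the resulting $d$ integer forms. This takes depth $O(d\log(2n/\rho))$. Afterwards each coordinate of $b_J(p)$ varies by at most $\rho$ on each node. We say that $b_J$ has been *measured* to accuracy $\rho$.

We first eliminate the continuous variables, in the spirit of Benders (1962), by the center of gravity method. Intersect $B$ with a cube of side $n$ containing all $Z(p)$. Let $D_0=\{\lambda\in\mathbb R^d:|\lambda|_1\le2\}$.

In round $r$, let $\lambda_r$ be the centroid of $D_{r-1}$. Let $b^r(\omega)$ minimize $\lambda_r$ over $S(\omega)$, and let $c^r$ maximize $\lambda_r$ over $B$. Measure $b^r$ to accuracy $\varepsilon/4$. In each nonempty node obtained, choose a point $p$ and put

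$$u_r=b^r(p)-c^r,\qquad D_r=\{\lambda\in D_{r-1}:\lambda\cdot u_r\ge0\}.$$

Stop when $\operatorname{conv}(u_1,\dots,u_r)$ meets $[-\varepsilon/4,\varepsilon/4]^d$.

We have $|u_r|_\infty\le n$, and $\lambda_r\cdot u_r\le0$ because $Z(p)$ meets $B$. If we do not stop, some $\lambda$ with $|\lambda|_1=1$ has $\lambda\cdot u_i>\varepsilon/4$ for all $i\le r$. Then $D_r$ contains an $\ell_1$-ball of radius $\varepsilon/(4n)$. On the other hand, a halfspace not containing the centroid of a convex body in its interior contains at most a fraction $1-1/e$ of the volume (Grünbaum 1960). Hence we stop after $O(d\log(2n/\varepsilon))$ rounds.

The corresponding convex combination of the $b^i$ and the $c^i$ gives points $b(\omega)\in S(\omega)$ and $c\in B$ with $|b(p)-c|_\infty\le\varepsilon/2$ on the node. By (3), the condition

$$|b_J(p)-b_J(\sigma)|_\infty\ge\rho\quad\text{for all }p\text{ in the node and all selections }\sigma\tag{4}$$

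holds with $J=\{1,\dots,n\}$ and $\rho=\varepsilon/2$.

We now use the halving argument that Beame et al. (2018) applied to Tseitin formulas. While $|J|\ge2$, divide $J$ into halves $J_1,J_2$ and measure $b_{J_1}$ and $b_{J_2}$ to accuracy $\rho/4$. Take $p$ in a resulting node. For some $i$, the point $b_{J_i}(p)$ has distance at least $\rho/2$ from all $b_{J_i}(\sigma)$, since otherwise two partial selections could be combined to violate (4). Thus (4) holds on this node for $J_i$ and $\rho/4$.

After at most $\lceil\log_2n\rceil$ rounds we have $|J|=1$ and $\rho\ge\varepsilon/(8n^2)$. Bisect the unit cube containing the points $b(\omega)$ of the remaining term $d\lceil\log_2(2/\rho)\rceil$ times, each time fixing the weight of one half at 0 or 1. All the weight then lies in a cube of side less than $\rho$. By (4) the node is empty. Adding the depths proves the theorem. ∎

## 2. Fine partitions

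We now remove the dependence on $n$. Put $\Lambda=\lceil C_0\,d\log(2d/\varepsilon)\rceil$, where $C_0$ is a sufficiently large absolute constant.

**Theorem 2.** *If (1) is normalized and has mesh at most $\varepsilon\Lambda^{-24}$, then Model I has a tree of depth at most $\Lambda^{26}$ with bound at least $v(\varepsilon)-\varepsilon$. In particular, the size of the tree is bounded independently of $n$ and of $k_1,\dots,k_n$.*

The idea is to read $p\in P_0$ as a random selection whose expected value lies in $B$. By (3) the selection never comes close to its expectation. This forces a periodicity in the data, and periodicities supply splits. We show that fewer than $\Lambda$ independent periodicities can appear along a branch. The Fourier estimates are of the type introduced by Halász (1977); Borst, Dadush and Mikulincer (2023) use related ones for random integer programs. The counting of frequencies adapts the use of dissociated sets in Chang (2002).

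We have not optimized the exponents. Take $C_0$ so large that $\Lambda$ exceeds the absolute constants occurring below and

$$d\log(\Lambda/\varepsilon)\le\Lambda/100.\tag{5}$$

Set

$$\gamma=\Lambda^{-3},\quad\gamma_0=\frac{\gamma}{2\Lambda},\quad h=\Lambda^4,\quad L=\Lambda^{18},\quad M=3\Lambda^{23},\quad\delta=\varepsilon\Lambda^{-24}.$$

Let $\Theta=\{\theta\in\mathbb R^d:|\theta|_2\le\Lambda/\varepsilon\}$. Every $\theta\in\Theta$ has $|\theta|_1\le\Lambda^2/\varepsilon$, and so $|\theta|_1\delta\le\gamma_0/4$. We write $\|t\|$ for the distance from $t$ to the nearest integer.

**Lemma 1.** *Let $Y$ be a constant vector plus a finite sum of independent random vectors $Y_j\in\mathbb R^d$, each with a finite support of $\ell_\infty$-diameter at most 1. With $Y_j'$ an independent copy of $Y_j$, put*

$$\varphi(\theta)=\mathbb E\,e^{2\pi i\theta\cdot Y},\qquad Q(\theta)=\sum_j\mathbb E\,\|\theta\cdot(Y_j-Y_j')\|^2.$$

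*Suppose that $\operatorname{Re}\varphi(\theta)\ge|\varphi(\theta)|/2$ for all $\theta\in\Theta$ with $Q(\theta)<\Lambda$. Then $|Y|_2<\varepsilon/2$ with positive probability.*

*Proof.* We have $|\varphi(\theta)|^2=\prod_j\mathbb E\cos(2\pi\theta\cdot(Y_j-Y_j'))$, with all factors in $[0,1]$. Since $8\|t\|^2\le1-\cos2\pi t\le2\pi^2\|t\|^2$,

$$1-2\pi^2Q\ \le\ |\varphi|^2\ \le\ e^{-8Q}.$$

For $|\theta|_1\le1/4$ the function $Q$ agrees with a positive semidefinite quadratic form. Let $D=\{\theta:|\theta|_1\le1/4,\ Q(\theta)\le1/100\}$, and let $V>0$ be its volume. On $D$ we have $\operatorname{Re}\varphi\ge0.44$.

Let $\theta,\theta'$ lie in a cube of side $1/(4d)$ and satisfy $Q\le t$, where $t\ge1$. Since $\sqrt Q$ is even and subadditive, $Q(\theta-\theta')\le4t$, and so $\theta-\theta'\in20\sqrt t\,D$. The integral of $e^{-2Q}$ over the cube is therefore at most

$$V\sum_{t=1}^\infty e^{-2(t-1)}(20\sqrt t)^d\le(cd)^dV$$

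for an absolute constant $c$. Put $\tau=\varepsilon/\sqrt\Lambda$ and $G(\theta)=e^{-\pi\tau^2|\theta|_2^2/2-2Q(\theta)}$. Summing over a tiling by such cubes and using (5), we get

$$\int G\ \le\ (8d/\tau)^d(cd)^dV\ \le\ e^{\Lambda/10}V.$$

For $r>0$, the Fourier transform of the Gaussian gives

$$I(r):=\int e^{-\pi r^2|\theta|_2^2}\varphi(\theta)\,d\theta=r^{-d}\,\mathbb E\,e^{-\pi|Y|_2^2/r^2}.$$

The set $D$ contributes at least $V/3$ to $I(\tau)$. The integrand of $I(\tau)$ can have negative real part only where $Q\ge\Lambda$ or $\theta\notin\Theta$. There its modulus is at most $G^2\le e^{-\Lambda}G$. Hence $I(\tau)\ge V/4$.

If $|Y|_2\ge\varepsilon/2$ held always, we would have

$$I(\tau)\le2^{d/2}e^{-\pi\Lambda/8}I(\sqrt2\,\tau)\le2^{d/2}e^{-\pi\Lambda/8}\int G<V/4,$$

a contradiction. ∎

Call $\theta_1,\dots,\theta_s\in\Theta$ *separated* if $|\sum_iy_i\theta_i|_1>\gamma/2$ for all nonzero $y\in\{0,\pm1\}^s$. Then

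$$s<\Lambda.\tag{6}$$

Indeed, $\Lambda$ separated vectors would have $2^\Lambda$ subset sums at mutual $\ell_1$-distances greater than $\gamma/2$, all in an $\ell_1$-ball of radius $\Lambda^3/\varepsilon$. Comparing volumes gives $2^\Lambda\le(1+4\Lambda^6/\varepsilon)^d$, contrary to (5).

Choose a point $\alpha(\omega)$ in each $S(\omega)$. A *state of level $s$* consists of a nonempty node $P$, separated vectors $\theta_1,\dots,\theta_s$, and sets $R_j\subseteq\Omega_j$ of *regular* pieces. The other pieces are *exceptional*. Term $j$ is *live* if $R_j\ne\emptyset$, and *dead* otherwise. We require:

- (a) $\|\theta_i\cdot(\alpha(\omega)-\alpha(\omega'))\|\le4\gamma$ for all $i,j$ and all $\omega,\omega'\in R_j$;
- (b) $\sum_{j\text{ live}}(1-p(R_j))\le8sL$ for all $p\in P$;
- (c) at most $2shL$ terms are dead.

These conditions persist under branching. They imply that every $p\in P$ gives total weight at most $M$ to the exceptional pieces. If $P_0\ne\emptyset$, taking $R_j=\Omega_j$ gives a state of level 0.

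Fix a state. Call $\theta\in\Theta$ *new* if $\theta_1,\dots,\theta_s,\theta$ are separated. For a set $J$ of terms, let $U_J(\theta,t)$ consist of the ordered pairs $(\omega,\omega')\in R_j\times R_j$, $j\notin J$, with

$$\|\theta\cdot(\alpha(\omega)-\alpha(\omega'))\|>t.$$

We write $U$ for $U_\emptyset$. Let $w_p$ be the measure giving the pair $(\omega,\omega')$ mass $p(\omega)p(\omega')$. A new $\theta$ is *resonant* if there is a set $J$ of at most $hL$ terms such that $w_p(U_J(\theta,\gamma))\le L$ for all $p\in P$.

**Lemma 2.** *If a state of level $s$ has a resonant vector $\theta$, then its node carries a state of level $s+1$.*

*Proof.* Put $\theta_{s+1}=\theta$, take $J$ as in the definition, and choose $p^0\in P$. Declare dead:

- the terms in $J$;
- the live terms with $p^0(R_j)<1/2$;
- the terms contributing more than $1/8$ to $w_{p^0}(U_J(\theta,\gamma))$.

These are at most $hL+16sL+8L\le2hL$ terms, so (c) holds at level $s+1$.

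In each remaining live term, averaging gives a piece $\omega_j\in R_j$ such that the pieces $\omega$ with $(\omega_j,\omega)\in U(\theta,\gamma)$ have $p^0$-weight at most $1/4$. The set $N_j$ of the other pieces of $R_j$ has $p^0(N_j)\ge1/4$. Put

$$R_j'=\{\omega\in R_j:\|\theta\cdot(\alpha(\omega)-\alpha(\omega_j))\|\le2\gamma\}.$$

These sets are nonempty and satisfy (a). Every pair with one member in $N_j$ and the other in $R_j\setminus R_j'$ lies in $U_J(\theta,\gamma)$. For $p\in P$, the midpoint $\bar p=(p+p^0)/2\in P$ therefore satisfies

$$L\ \ge\ w_{\bar p}(U_J(\theta,\gamma))\ \ge\ \tfrac18\sum_jp(R_j\setminus R_j'),$$

the sum being over the remaining live terms. This proves (b) at level $s+1$. ∎

If there is no resonant vector, a single point of $P$ is far from periodic for all new vectors at once.

**Lemma 3.** *If a state has no resonant vector, then there is $p^*\in P$ such that $w_{p^*}(U_J(\theta,\gamma_0))\ge L/h^2$ for every new $\theta$ and every set $J$ of at most $8\Lambda L$ terms.*

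*Proof.* We may assume that a new vector exists. We construct measures $W_1,W_2,\dots$ on pairs, each of total mass $L$. Let $W$ be the sum of those constructed so far, and stop if $W(U(\theta,\gamma_0))\ge17\Lambda L$ for all new $\theta$.

Otherwise, in step $i\le h$, take a new $\vartheta_i$ violating this inequality. The set $J$ of terms carrying $W$-mass at least 1 has at most $hL$ elements. Since $\vartheta_i$ is not resonant, some $p^i\in P$ has $w_{p^i}(U_J(\vartheta_i,\gamma))>L$. Choose $W_i\le w_{p^i}$ of mass $L$, supported on $U_J(\vartheta_i,\gamma)$. No term ever carries $W$-mass greater than 2.

Suppose that $h$ steps are made. Say that $i<i'$ *conflict* if $W_i(U(\vartheta_{i'},\gamma_0))\ge L/\Lambda$. By the choice of $\vartheta_{i'}$, each index conflicts with fewer than $17\Lambda^2$ earlier ones. Repeatedly keep the largest remaining index and discard those in conflict with it. Since $h\ge17\Lambda^3$, we obtain $\Lambda$ indices without conflicts.

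Let $y$ be a nonzero $\{0,\pm1\}$-vector on these indices, with first nonzero entry $y_i$. The sets $U(\vartheta_{i'},\gamma_0)$ for the later kept indices $i'$ have total $W_i$-mass less than $L$. Some pair in the support of $W_i$ therefore avoids them all. Its difference $u=\alpha(\omega)-\alpha(\omega')$ has $|u|_\infty\le1$, whence

$$\Big|\sum_ry_r\vartheta_r\Big|_1\ \ge\ \Big\|\sum_ry_r\vartheta_r\cdot u\Big\|\ >\ \gamma-\Lambda\gamma_0=\gamma/2.$$

So these $\Lambda$ vectors are separated, contrary to (6).

Thus the construction stops after fewer than $h$ steps. The average $p^*$ of the $p^i$ satisfies $w_{p^*}\ge W/h^2$. Deleting at most $8\Lambda L$ terms removes $W$-mass at most $16\Lambda L$, and the lemma follows. ∎

We next define the forms on which we branch. In a given state, translate the segments of each term so that $\alpha(\omega)=0$ for one of its pieces, a regular one if the term is live. Translate $B$ by the sum of these vectors. This changes neither $P_0$ nor (3).

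Partition $[-1,1]^d$ into at most $(3/\delta)^d\le2^\Lambda$ cubes of side at most $\delta$. A *class* consists of the exceptional pieces, of all terms, whose points $\alpha(\omega)$ lie in one cube.

For regular $\omega$, let $\pi_i(\omega)$ be the integer nearest to $\theta_i\cdot\alpha(\omega)$. By (a),

$$|\theta_i\cdot\alpha(\omega)-\pi_i(\omega)|\le4\gamma.\tag{7}$$

Write $\pi(\omega)=(\pi_1(\omega),\dots,\pi_s(\omega))$ and $\pi(p)=\sum_{\omega\text{ regular}}p(\omega)\pi(\omega)$.

**Lemma 4.** *Suppose that a state has no resonant vector and that $p(C)$ is an integer for every class $C$ and every $p\in P$. Let $p^*$ be as in Lemma 3. Then no $p\in(p^*+P)/2$ has $\pi(p)\in\mathbb Z^s$.*

For $s=0$ this means that the hypotheses cannot hold.

*Proof.* Suppose that $p$ is such a point. Since $p\in P_0$, there are $b(\omega)\in S(\omega)$ with $b(p)\in B$. Each $b(\omega)$ is within $\delta$ of $\alpha(\omega)$ in the maximum norm. We construct a selection that violates (3).

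For live $j$, let $q_j$ be $p$ conditioned on $R_j$, or any distribution on $R_j$ if $p(R_j)=0$. In both cases $q_j\ge p\ge p^*/2$ on $R_j$. A bar with subscript $j$ denotes expectation under $q_j$.

*The exceptional pieces.* Consider a transportation problem in which each term supplies one unit. Each class $C$ demands $p(C)$, and one further node $*$ demands the integer $n-\sum_Cp(C)$. Every exceptional piece $\omega$ gives an arc from its term to its class, with flow $u_\omega$. Every live term $j$ has an arc to $*$, with flow $u_j$. The polytope $T$ of feasible flows is integral. It contains the point $u^0$ given by $u^0_\omega=p(\omega)$ and $u_j^0=p(R_j)$.

The linear map

$$\Psi(u)=\Big(\sum_\omega u_\omega b(\omega)+\sum_ju_j\bar b_j,\ \ \sum_ju_j\bar\pi_j\Big)\in\mathbb R^{d+s}$$

sends $u^0$ to $(b(p),\pi(p))$. Let $u^1$ be a vertex of $\{u\in T:\Psi(u)=\Psi(u^0)\}$. The smallest face of $T$ containing $u^1$ has dimension at most $d+s\le2\Lambda$. Let $u^2$ be a vertex of that face. It is a zero-one vector, and it agrees with $u^1$ wherever $u^1$ is integer.

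The arcs on which $u^1$ is fractional form a bipartite multigraph without nodes of degree one. Its cycle rank is at most the dimension of the face. In a component of cycle rank $r$, the numbers $\deg-2$ sum to $2r-2$. Hence $*$ has degree at most $4\Lambda$, and

$$u_j^2\ne u_j^1\quad\text{for at most }4\Lambda\text{ live terms }j.\tag{8}$$

Let $A$ be the set of live terms with $u^2_j=1$. Since $|A|=\sum_jp(R_j)$, condition (b) shows that $A$ misses at most $8\Lambda L$ live terms.

For $j\notin A$, let $\sigma_j$ be the exceptional piece chosen by $u^2$. For $j\in A$, draw $\sigma_j$ from $q_j$, independently. Put

$$Y=\sum_{j\in A}b(\sigma_j)-\sum_{j\text{ live}}u^1_j\bar b_j.$$

Then $b(\sigma)-b(p)=Y+\sum_\omega(u^2_\omega-u^1_\omega)b(\omega)$. Within a class the coefficients $u^2_\omega-u^1_\omega$ sum to zero, and the $b(\omega)$ lie within $2\delta$ of one point. The last sum therefore has maximum norm at most $4\delta M\le\varepsilon/2$. By (3),

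$$|Y|_\infty\ge\varepsilon/2\quad\text{always}.\tag{9}$$

*The regular pieces.* We show that $Y$ satisfies the hypothesis of Lemma 1, which contradicts (9).

Suppose first that $\theta$ is new. Every pair in $U(\theta,\gamma_0)$ has $\|\theta\cdot(b(\omega)-b(\omega'))\|\ge\gamma_0/2$. Lemma 3, with $J$ the set of live terms outside $A$, gives

$$Q(\theta)\ \ge\ \frac{\gamma_0^2}{4}\cdot\frac{L}{4h^2}=\frac{\Lambda^2}{64}\ \ge\ \Lambda.$$

Thus a vector $\theta\in\Theta$ with $Q(\theta)<\Lambda$ is not new. It can be written as $\theta=\sum_iy_i\theta_i+\beta$ with $y\in\{0,\pm1\}^s$ and $|\beta|_1\le\gamma/2$. For regular $\omega$ put $\psi(\omega)=\theta\cdot b(\omega)-y\cdot\pi(\omega)$. By (7),

$$|\psi(\omega)|\le4s\gamma+\gamma/2+|\theta|_1\delta\le\kappa:=5\Lambda^{-2}.$$

Since $\sum_ju_j^1\bar\pi_j=\pi(p)$ is an integer vector,

$$\theta\cdot Y\equiv\sum_{j\in A}(\psi(\sigma_j)-\bar\psi_j)+\sum_{j\text{ live}}(u_j^2-u_j^1)\bar\psi_j\pmod 1.$$

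By (8), the second sum is at most $4\Lambda\kappa$ in absolute value.

The variables $X_j=\psi(\sigma_j)-\bar\psi_j$ are independent, have mean zero, and satisfy $|X_j|\le2\kappa$. For $\omega,\omega'\in R_j$ we have $\|\theta\cdot(b(\omega)-b(\omega'))\|=|\psi(\omega)-\psi(\omega')|$, and so $2\sum_j\mathbb EX_j^2=Q(\theta)<\Lambda$.

Each $\mathbb E\,e^{2\pi iX_j}$ has real part at least $1/2$. Its imaginary part is $O(\kappa\,\mathbb EX_j^2)$, because $|\sin t-t|\le|t|^3/6$. Adding the arguments of the factors gives

$$|\arg\varphi(\theta)|=O(\kappa\Lambda)=O(1/\Lambda),$$

which is at most $\pi/3$. This is the hypothesis of Lemma 1. ∎

We need the flatness theorem in the following form; see Kannan and Lovász (1988). A compact convex subset of $\mathbb R^r$ without integer points has width $O(r^2)$ in the direction of some primitive integer vector.

*Proof of Theorem 2.* Assume $P_0\neq\emptyset$ and start from the state of level 0. Whenever we enter a new level, we define the classes and $\pi$ as above and carry out two phases.

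The first phase makes all class weights integer. Arrange the classes as the leaves of a binary hierarchy of height at most $\Lambda$. Fix their total weight, which is at most $M$. Going downward, for each group of positive weight fix the weight of its first subgroup. At each height at most $M$ groups have positive weight. This phase therefore has depth $O(M\Lambda\log M)$.

The second phase follows Lenstra (1983). We maintain an affine space $H\supseteq\pi(P)$ spanned by integer points, initially $\mathbb R^s$. If the current node has a resonant vector, we enter the next level by Lemma 2.

Otherwise, by Lemma 4, the set $\pi((p^*+P)/2)\subseteq H$ has no integer point. In particular $\dim H\ge1$. Applying the flatness theorem in $H$ gives an integer linear form $c$ that maps $H\cap\mathbb Z^s$ onto $\mathbb Z$ and has width $O(\Lambda^2)$ on this set. Its width on $\pi(P)$ is twice as large. Fix $c\cdot\pi(p)$, and in each nonempty node obtained replace $H$ by the corresponding slice. The dimension of $H$ drops, so after at most $s$ such steps every branch is empty or enters the next level.

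By (6) there are at most $\Lambda$ levels. Hence all branches end in empty nodes, at depth $O(M\Lambda^2\log M)$, which is at most $\Lambda^{26}$. ∎

## 3. The convex combination model

Model II has zero-one variables $\eta_1,\dots,\eta_k$ of sum one and the constraints

$$\xi_i\le\eta_i+\eta_{i+1}\quad\text{for }0\le i\le k,\tag{10}$$

where $\eta_0=\eta_{k+1}=0$. It has the same integer variables as Model III, and hence the same splits as Model I. Nevertheless Theorems 1 and 2 fail for it. The proof is a midpoint argument of the kind used by Dadush and Tiwari (2020) and Dey and Shah (2021).

**Theorem 3.** *Let $k\ge4$ be even, let $n\ge3$ be odd, and let $f$ interpolate $x(1-x)$ at $0,1/k,\dots,1$. The problem*

$$\min\Big\{\sum_jf(x_j):\ \sum_jx_j=n/2,\ \ 0\le x_j\le1\Big\}$$

*is normalized, has mesh $1/k$, and satisfies $v=1/4$ and $v(\varepsilon)\ge1/4-\varepsilon/2$.*

*(i) Model I attains the bound $1/4$ with one split.*

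*(ii) Every tree for Model II with fewer than $\binom{n}{(n-1)/2}$ leaves has bound at most $1/(2k)$.*

*Proof.* The inequality $f\ge|x-z_{k/2}|/2$ holds at the extreme points of Model I, and hence on its relaxation. Let $N$ be the sum of the variables $z_{k/2}$ of all terms. Then $\sum_jf\ge|\sum_jx_j-N|/2$. This gives the estimate for $v(\varepsilon)$, and it gives the bound $1/4$ on both sides of the split $N\le(n-1)/2$ or $N\ge(n+1)/2$. The value $1/4$ is attained with one $x_j=1/2$ and all others in $\{0,1\}$.

For each set of $(n-1)/2$ terms, select the last piece for these terms and the first piece for the others. In a tree as in (ii), two of these selections satisfy the branching constraints of the same leaf. So does their midpoint.

At the midpoint put $\xi_0=\eta_1$ and $\xi_k=\eta_k$ in every term. This gives cost zero and $\sum_jx_j=(n-1)/2$. At least two terms have $\eta_1=\eta_k=1/2$. In two of them, move the weight $k/(4(k-1))\le1/2$ from $\xi_0$ to $\xi_{k-1}$. This respects (10). Each move raises $x_j$ by $1/4$ and the cost by $1/(4k)$. The result is feasible for the LP of the leaf and has cost $1/(2k)$. ∎

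Refining the partition thus drives the bound of every subexponential tree for Model II to zero on this problem, while Model I continues to need one split.

## 4. Comparison of Model I with other models

By a *formulation* with $k$ pieces we mean a polytope $F$ of points $(\xi,z)$, where $\xi$ is a vector of weights as before and $z\in\mathbb R^q$ is required to be integer. Auxiliary continuous variables are projected out. We require that for each integer $z$ the set $\{\xi:(\xi,z)\in F\}$ is either empty or consists of all weights on the two ends of one piece. In the latter case $z$ is a *code* of that piece. Every piece must have a code.

We say that $F$ *implies Model I* if there is an affine map $\zeta:\mathbb R^q\to\mathbb R^{k-1}$ such that $(\xi,\zeta(z))$ satisfies (2) whenever $(\xi,z)\in F$ and $z$ lies in the convex hull of the codes. The next theorem shows that any failure of this condition, however slight, has an exponential cost.

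**Theorem 4.** *Let $F$ be a formulation that does not imply Model I. Then there are $c>0$ and piecewise linear functions $f,g$ on its $k$ pieces, with values in $[0,1]$, such that the following holds. For every large $n$ there is an integer $N$ for which the problem*

$$\min\Big\{\sum_{j=1}^nf(x_j):\ \sum_{j=1}^ng(x_j)=N-\tfrac12\Big\}$$

*has $v=1/2$, and $v(\varepsilon)\ge1/2-\varepsilon$ for $\varepsilon<1/2$. Model I attains the bound $1/2$ with one split, whereas every tree for $F$ with at most $e^{cn}$ leaves has bound at most $1/2-c$.*

*Proof.* For $1\le\ell\le k-1$, consider the functions given by $f(\xi)=\xi_\ell$ and $g(\xi)=\sum_{i>\ell}\xi_i$. For a code $z$, let $\chi(z)$ be 1 if its piece lies to the right of $a_\ell$, and 0 otherwise. Putting all weight on the end of this piece farther from $a_\ell$ gives a point $(\xi^z,z)\in F$ with $f(\xi^z)=0$ and $g(\xi^z)=\chi(z)$.

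Suppose that, for every $\ell$, every distribution $\mu$ on the codes and every $(\bar\xi,\mathbb E_\mu z)\in F$, we had

$$g(\bar\xi)\le\mathbb E_\mu\chi\le g(\bar\xi)+f(\bar\xi).\tag{11}$$

If $\mu'$ has the same mean as $\mu$, taking $\bar\xi=\mathbb E_{\mu'}\xi^z$ gives $\mathbb E_\mu\chi=\mathbb E_{\mu'}\chi$. Hence $\chi$ extends to an affine function $\zeta_\ell$, and (11) says that $F$ implies Model I.

So (11) fails for some $\ell$, $\mu$ and $\bar\xi$. Replacing $g$, $\chi$ and $z_\ell$ by $1-g-f$, $1-\chi$ and $1-z_\ell$ if necessary, we may assume that

$$\Delta:=\mathbb E_\mu\chi-g(\bar\xi)>f(\bar\xi)\ge0.$$

Draw codes $z^1,\dots,z^n$ independently from $\mu$, and let $N$ be a most likely value of $\sum_j\chi(z^j)$. It has probability at least $1/(n+1)$. Since $\mathbb E_\mu\chi>0$, we have $1\le N\le n$ for large $n$.

In Model I each term satisfies $g\le z_\ell\le g+f$. If the variables $z_\ell$ of all terms sum to at most $N-1$, the problem is infeasible. If they sum to at least $N$, the cost is at least $1/2$. The same argument gives the estimate for $v(\varepsilon)$. The value $1/2$ is attained by $N-1$ terms with $(f,g)=(0,1)$, one with $(1/2,1/2)$, and the rest with $(0,0)$.

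Let $\mu_0$ be the least positive value of $\mu$, and put

$$c=\min\Big\{\frac{\mu_0^2}{8},\ \frac12-\frac{f(\bar\xi)}{2\Delta}\Big\}.$$

Consider a tree for $F$ with at most $e^{cn}$ leaves. For some leaf, the event $\mathcal E$ that the codes satisfy its branching constraints and $\sum_j\chi(z^j)=N$ has probability at least $e^{-cn}/(n+1)$. Let $\nu_j$ be the distribution of $z^j$ given $\mathcal E$. Relative entropy with respect to a product measure is superadditive, so

$$\sum_j\mathrm{KL}(\nu_j\,\|\,\mu)\le\log\frac1{\Pr(\mathcal E)}\le cn+\log(n+1).$$

If $\nu_j(z)<\mu(z)/2$ for some code $z$, Pinsker's inequality gives $\mathrm{KL}(\nu_j\|\mu)\ge\mu_0^2/2$. For large $n$, at least $n/2$ terms therefore satisfy $\nu_j\ge\mu/2$.

Average the points $(\xi^{z^j},z^j)_{j\le n}$ over $\mathcal E$. The average satisfies the branching constraints of the leaf, has cost zero, and has $\sum_jg=N$.

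In a term with $\nu_j\ge\mu/2$, and for any $0\le t\le1/2$, we may replace the portion $t\,\mathbb E_\mu\xi^z$ of the average by $t\bar\xi$. The point stays in $F$ and its $z$-part is unchanged. The value of $g$ drops by $t\Delta$, and the cost rises by $tf(\bar\xi)$. For $n\ge2/\Delta$ we can choose portions with total $1/(2\Delta)$. This gives a feasible point of the LP of the leaf, with cost $f(\bar\xi)/(2\Delta)\le1/2-c$. ∎

Call a formulation *standard* if it has the following three properties:

- each piece has exactly one code;
- its projection onto $z$ is the convex hull of the codes;
- every integer point in the affine hull of the codes is an integer affine combination of them.

Models I, II and III are standard. So is the logarithmic model of Vielma and Nemhauser (2011) when $k$ is a power of two.

**Corollary.** *Let $F$ be a standard formulation with $k$ pieces, and consider normalized problems with $k$ pieces per term. The following are equivalent.*

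*(i) For some affine map $\zeta$ with integer coefficients, $(\xi,z)\mapsto(\xi,\zeta(z))$ is a bijection from $F$ onto the relaxation of Model I.*

*(ii) Theorems 1 and 2 hold for these problems with $F$ in place of Model I.*

*(iii) For each fixed $\varepsilon$, all these problems with $m=1$ have trees for $F$ with $e^{o(n)}$ leaves and bound at least $v(\varepsilon)-\varepsilon$.*

*Proof.* Under (i), substituting $\zeta$ turns a tree for Model I into a tree for $F$ with the same bound, which gives (ii). The depth bound of Theorem 1 gives (iii).

Assume (iii). Then $F$ implies Model I, since otherwise Theorem 4 contradicts (iii) for $\varepsilon<c/2$. Applying (2) at both ends of a piece shows that $\zeta$ sends its code to its zero-one vector in Model I. These $k$ vectors are affinely independent, so $\zeta$ is injective on the affine hull of the codes.

Since $F$ is standard, $\zeta$ is integer at all integer points of this hull. It can therefore be extended from the hull to an affine map with integer coefficients. The map in (i) sends $F$ injectively into the relaxation of Model I. Its image is convex and contains all points of that relaxation with integer $z$. By local idealness it is the whole relaxation. ∎

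Condition (i) forces $F$ to be locally ideal and its codes to be affinely independent. Model II fails the first requirement for $k\ge3$, and the logarithmic model fails the second for $k\ge4$.

The advantage of Model I established here appears only under general branching. If one branches on single variables $\eta_\ell$, Models II and III have the same bound at every node, since both allow all weights on the ends of the remaining pieces. Moreover, the inequalities (2) are split cuts for Model II, so a branch-and-cut method can repair that model by generating them. We have not addressed the cost of finding the trees of Theorems 1 and 2, and we do not know whether the assumption on the mesh in Theorem 2 can be dropped.
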